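\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\head}[1]{\medskip\noindent\underline{#1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Random tridiagonal matrices that are determined by their spectrum}

\vskip 1cm
{\large\bf Abstract}
\end{center}

We ask whether the eigenvalues of a random tridiagonal matrix determine its entries. For the ``$q$-roots of unity'' model, with $q$ a fixed power of a prime $p\ge37$, they almost always do. All but a fraction $O(e^{-\delta\sqrt N})$ of the matrices of size $N$ share their spectrum with no other matrix of the ensemble, apart from their mirror image. The ensemble therefore has $(\frac12+o(1))\,q^{N-1}$ distinct spectra. The same uniqueness holds for the Anderson chain whose potential takes $K$ equally spaced, equally likely values, provided $K$ is large and the coupling is transcendental or a non-zero multiple of a suitable prime. The sign model, $q=2$, is not covered.

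\section{Introduction}

Since Dyson's work on the disordered chain \cite{dyson}, random tridiagonal matrices have mostly been studied in one direction: the disorder is given and one looks for the spectrum. This is also true of the non-Hermitian hopping models of Feinberg and Zee \cite{fz}, see \cite{hoz,ccl}. Cicuta, Contedini and Molinari \cite{ccm} placed these models in one family, the ``$q$-roots of unity'' model. It consists of the $q^{N-1}$ matrices
\begin{equation}
M(x)=\begin{pmatrix}0&x_1&&\\ 1&0&\ddots&\\ &\ddots&\ddots&x_{N-1}\\ &&1&0\end{pmatrix},
\qquad x_j=\omega^{a_j},\quad \omega=e^{2\pi i/q},\quad a_j\in\Z/q\Z ,
\end{equation}
all equally likely. They found the symmetries of the set of eigenvalues and evaluated the averaged traces of $M^k$ by counting closed walks.

Here we go in the other direction and ask how much of the disorder the traces retain before they are averaged. Two matrices are \emph{cospectral} if they have the same characteristic polynomial. Reading the chain backwards gives a cospectral matrix, the \emph{mirror image}. We say that a matrix is \emph{determined by its spectrum} if the only matrices of its ensemble that are cospectral with it are itself and its mirror image.

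For entries that vary continuously, one spectrum is not enough. The classical uniqueness theorems require a second spectrum, mirror symmetry, or half of the entries \cite{borg,hoch}. The characteristic polynomial of $M(x)$ has only $\lfloor N/2\rfloor$ free coefficients, so every $x$ lies on a complex isospectral variety of dimension at least $N/2-1$. If instead the diagonal is unknown, there are in general $N!$ complex solutions \cite{fried}. The question is whether the isospectral set meets the finite ensemble again. Sometimes it does: for $q\ge3$, the chains $(1,\omega,\omega^2,\omega^3)$ and $(\omega,1,\omega^3,\omega^2)$ are cospectral and are not mirror images.

Questions of this kind are well known for other discrete ensembles. Almost all trees have a cospectral mate \cite{schwenk}. The opposite has been conjectured for random graphs and random symmetric sign matrices \cite{vdh,vu}. Koval and Kwan \cite{kk} found exponentially many graphs determined by their spectrum. Recently Xiang \cite{xiang} proved that almost every graph is determined by two spectra, its own and that of its complement. For chains, the closest result we know is due to Mesirov and Sweet \cite{ms}. It implies that a chain with unit hopping and diagonal entries $0,1$ is determined by its spectrum when its characteristic polynomial is irreducible modulo $2$. This accounts for a fraction of about $2/N$ of the ensemble. We know of no earlier theorem covering almost all chains with independent entries from a fixed finite set.

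The main result is the following.

\head{Theorem 1}: Let $q$ be a power of a prime $p\ge37$. There is $\delta>0$ such that $M(x)$ is determined by its spectrum with probability $1-O(e^{-\delta\sqrt N})$. The number of distinct spectra in the ensemble is
\begin{equation}
q^{N-1}\left(\tfrac12+O(e^{-\delta\sqrt N})\right).\label{count}
\end{equation}

The proof also applies to the Anderson model
\begin{equation}
H(a)=M(1,\dots,1)+\lambda\,{\rm diag}(a_1,\dots,a_N),
\end{equation}
where the $a_j$ are independent and uniform on $\{1,\dots,K\}$.

\head{Theorem 2}: Let $p\ge37$ be a prime with $K\le p\le K^{1.001}$. Suppose that either

i) $\lambda$ is transcendental, or

ii) $p>2K$ and $\lambda$ is a non-zero integer multiple of $p$.

\noindent Then $H(a)$ is determined by its spectrum with probability $1-O(e^{-\delta\sqrt N})$, for some $\delta>0$.

\medskip
In case i) one may take $K=p$. In both cases a suitable $p$ exists for every large $K$, by Bertrand's postulate. Case ii) gives ensembles of symmetric matrices with bounded integer entries. Throughout the paper, $\delta$ and the constants in $O(\cdot)$ depend only on $p$.

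The starting point is that, although the disorder in $M(x)$ is strong, every $x_j$ is $p$-adically close to $1$. Perturbation theory around the ordered chain therefore gives exact equations over the field $\F_p$, which we derive in Sect.~2. As in Borg's theory \cite{borg}, the first order fixes the mirror-symmetric part of the disorder. The second order leaves on average $O(2^{N/2})$ candidates for the antisymmetric part, whatever the value of $p$. The third order is linear in the symmetric part, and it eliminates the false candidates if its rank is large. In Sect.~3 we show that a small rank forces a factorization of a Laurent polynomial, so that such candidates can be counted through divisors. Sect.~4 concludes the proofs. The separate treatment of a small set of structured vectors is an idea borrowed from the study of singular random matrices \cite{kks}.

\section{The expansion around the ordered chain}

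We treat the two models together. Put $\nu=1$ for $M(x)$ and $\nu=0$ for $H(a)$, and let
\[
L=N+1-\nu,\qquad n=\lfloor (L-1)/2\rfloor .
\]
In both cases the random letters are $a_1,\dots,a_{L-1}$, and the mirror acts by $j\to L-j$. We write the energy as $E=z+z^{-1}$ and set
\begin{gather*}
[m]=z^m-z^{-m},\qquad c_m=z^m+z^{-m},\qquad D=[L+\nu],\qquad \Delta=[1]\,D,\\
f_k=[k][k+\nu]=c_{2k+\nu}-c_\nu,\qquad g_k=[L-2k],\qquad h_k=c_{L-2k},\\
\ell_k=[2k+\nu],\qquad \mu_k=c_\nu c_{L+\nu}-2h_k .
\end{gather*}
Then $\mu_{L-k}=\mu_k$ and $D^2=c_{L+\nu}^2-4$. Multiplying out, one finds
\begin{gather}
f_{L-k}-f_k=Dg_k,\qquad f_{L-k}+f_k=c_{L+\nu}h_k-2c_\nu,\qquad \mu_k=D\ell_k-c_{L+\nu}f_k,\label{id1}\\
2g_k=D(f_k+c_\nu)-c_{L+\nu}\,\ell_k .\label{id2}
\end{gather}

Let $P(b)$ be the characteristic polynomial of the chain with $x_j=e^{b_j}$ if $\nu=1$, or with diagonal entries $b_j$ if $\nu=0$. Let $\Phi(b)=-\log(P(b)/P(0))$, a formal power series in $b$.

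\head{Proposition 1}: At $b=0$, for all $i\le j\le k$,
\begin{equation}
\partial_j\Phi=\frac{c_L-h_j}{\Delta},\qquad
\partial_i\partial_k\Phi=\frac{f_if_{L-k}}{\Delta^2},\qquad
\partial_i\partial_j\partial_k\Phi=\frac{f_i\,\mu_j\,f_{L-k}}{\Delta^3}.\label{der}
\end{equation}
Proof: The resolvent of the ordered chain is symmetric, with entries $G_{ij}=[i][L+\nu-j]/\Delta$ for $i\le j$. Each letter is a perturbation of rank one. Hence
\[
P(b)/P(0)=\det(1-\Gamma Y),\qquad \Phi=\sum_{m\ge1}\frac1m\,{\rm tr}\,(\Gamma Y)^m ,
\]
where $Y$ is diagonal with entries $b_j+\nu b_j^2/2+\nu b_j^3/6+\cdots$ and $\Gamma_{ij}=G_{i+\nu,j}$. Explicitly,
\[
\Delta\Gamma_{ij}=[i+\nu][L+\nu-j]\quad(i<j),\qquad \Delta\Gamma_{ij}=[j][L-i]\quad(i\ge j).
\]
On the diagonal this gives
\[
\Delta\Gamma_{jj}=c_L-h_j,\qquad \Delta(\nu+\Gamma_{jj})=[j+\nu][L+\nu-j],\qquad \Delta(\nu+2\Gamma_{jj})=\mu_j .
\]
For distinct indices the three derivatives are $\Gamma_{jj}$, $\Gamma_{ik}\Gamma_{ki}$ and $\Gamma_{ij}\Gamma_{jk}\Gamma_{ki}+\Gamma_{ik}\Gamma_{kj}\Gamma_{ji}$. For repeated indices, with $k\ne j$, we use $\nu^2=\nu$ and obtain
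\[
\partial_j^2\Phi=\Gamma_{jj}(\nu+\Gamma_{jj}),\quad
\partial_j^2\partial_k\Phi=(\nu+2\Gamma_{jj})\Gamma_{jk}\Gamma_{kj},\quad
\partial_j^3\Phi=(\nu+2\Gamma_{jj})\,\partial_j^2\Phi .
\]
Substitution gives eq.~(\ref{der}) in every case. $\bullet$

\medskip
Let $\Phi_1,\Phi_2,\Phi_3$ be the symmetric multilinear forms with the coefficients (\ref{der}). A vector $e$ is \emph{even} if $e_{L-j}=e_j$, and a vector $s$ is \emph{odd} if $s_{L-j}=-s_j$. We identify an odd vector with its first $n$ entries. The forms are invariant under the mirror. They therefore vanish if an odd number of the arguments are odd and the others are even.

For odd vectors $s,t$ put $w_{\alpha\alpha}=s_\alpha t_\alpha$, and $w_{\alpha\beta}=s_\alpha t_\beta+s_\beta t_\alpha$ for $\alpha<\beta$. With all indices in $\{1,\dots,n\}$, define
\begin{align}
B(s,t)&=\sum_{\alpha\le\beta}w_{\alpha\beta}\,f_\alpha g_\beta,\label{B}\\
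T_k(s,t)&=\sum_{k<\alpha\le\beta}w_{\alpha\beta}\,(f_k\ell_\alpha-f_\alpha\ell_k)\,g_\beta
+c_\nu\sum_{\alpha\le\beta<k}w_{\alpha\beta}\,f_\alpha\,(h_k-h_\beta).\label{T}
\end{align}

\head{Proposition 2}: For $e$ even and $s,t$ odd,
\[
\Delta^2\Phi_2(s,t)=2DB,\qquad
\Delta^3\Phi_3(e,s,t)=2\sum_{k=1}^n e_k\,(D\mu_kB+D^2T_k)+\mbox{central term}.
\]
The central term occurs only for even $L$, and depends only on $e_{L/2}$, $s$ and $t$.

\noindent Proof: An index $k\le n$ stands for the two positions $k$ and $L-k$, and an odd vector changes sign between them. Reflecting all positions leaves a term unchanged. We may thus keep the smallest index unreflected and double the result.

In $\Delta^2\Phi_2$ the coefficient of $2w_{\alpha\beta}$ is then $f_\alpha(f_{L-\beta}-f_\beta)=Df_\alpha g_\beta$.

For three indices $i\le j\le k$ we reflect neither $j$ nor $k$, only $k$, only $j$, or both. These choices give $f_i\mu_jf_{L-k}$, $f_i\mu_jf_k$, $f_i\mu_kf_j$ and $f_i\mu_kf_j$. Including the signs, the coefficient of $2e_kw_{\alpha\beta}$ in $\Delta^3\Phi_3$ is
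\[
\begin{cases}
Df_k\mu_\alpha g_\beta & k\le\alpha,\\
Df_\alpha\mu_kg_\beta & \alpha\le k\le\beta,\\
f_\alpha\,\big(\mu_\beta(f_{L-k}+f_k)-2\mu_kf_\beta\big) & \beta\le k.
\end{cases}
\]
Subtract the middle expression from all three; what is subtracted sums to $D\mu_kB$. By eq.~(\ref{id1}) the first line becomes $D^2(f_k\ell_\alpha-f_\alpha\ell_k)g_\beta$, and the last becomes
\[
f_\alpha\big(\mu_\beta(f_{L-k}+f_k)-\mu_k(f_{L-\beta}+f_\beta)\big)=c_\nu D^2f_\alpha(h_k-h_\beta).\qquad\bullet
\]

Up to third order, all these formulae have coefficients in $\Z[\frac16,z^{\pm1},\Delta^{-1}]$. They can therefore be reduced modulo any prime $p\ge5$.

\head{Proposition 3}: Let $p\ge5$ be a prime. Let $a,a'$ give cospectral matrices, either in the $q$-roots model with $q$ a power of $p$, or in the Anderson model with $\lambda$ transcendental. Then, modulo $p$, we have $a=e+d$ and $a'=e+d'$, with $e$ even and $d,d'$ odd. The vectors $s=d+d'$ and $t=d-d'$ satisfy
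\begin{equation}
B(s,t)=0,\qquad \sum_{k=1}^n e_k\,T_k(s,t)=\kappa ,\label{sys}
\end{equation}
where $\kappa\in\F_p(z)$ depends only on $s$, $t$ and the central letter $a_{L/2}$, if there is one.

\noindent Proof: Modulo $p$, the cyclotomic polynomial of order $q$ is $(X-1)^{\varphi(q)}$, and $\varphi(q)\ge4$. So there is a ring homomorphism
\begin{equation}
\Z[\omega]\to\F_p[\varepsilon]/(\varepsilon^{\varphi(q)}),\qquad
\omega\mapsto1+\varepsilon+\varepsilon^2/2+\varepsilon^3/6 .\label{hom}
\end{equation}
Modulo $\varepsilon^4$ it sends $x_j$ to $\exp(\varepsilon a_j)$. In the Anderson model we use $\Z[\lambda]\to\F_p[\varepsilon]$, $\lambda\mapsto\varepsilon$. In both cases $P(\varepsilon a)\equiv P(\varepsilon a')$ modulo $\varepsilon^4$. Taking logarithms to third order, each of $\Phi_1(a)$, $\Phi_2(a,a)$, $\Phi_3(a,a,a)$ equals its value at $a'$.

The polynomials $c_L$ and $h_j$, $1\le j\le L/2$, are linearly independent. Hence $\Phi_1$ vanishes exactly on the odd vectors, and $a,a'$ have the same even part. The other two equalities now read $\Phi_2(s,t)=0$ and $3\Phi_3(e,s,t)=0$. Proposition 2 turns them into eq.~(\ref{sys}). $\bullet$

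\medskip
The solution $t=0$ means $a'\equiv a$, and $s=0$ means that $a'$ is congruent to the mirror image of $a$. We have to show that other solutions are unlikely.

\section{The ranks and counting the solutions}

In this section vectors belong to $\F_p^n$ and Laurent polynomials have coefficients in $\F_p$. The \emph{degree} of a Laurent polynomial is its highest exponent, and its \emph{width} is the highest exponent minus the lowest. For a vector $u$ and a sequence $\phi$ we write
\[
\phi(u)=\sum_k u_k\phi_k,\qquad \bar u=\sum_k u_k .
\]
The $f_k$ have distinct degrees, and so do the $g_k$ and the $h_k$. Thus $f(u)$, $g(u)$ and $h(u)$ are non-zero whenever $u\neq0$.

We use two standard facts.

\noindent (A) Let an affine algebraic set be defined over $\F_p$ by $m$ equations of degree at most two, and have dimension at most $\rho$ over $\overline{\F}_p$. The degrees of its components sum to at most $2^m$ \cite{heintz}, and so it has at most $2^mp^{\rho}$ points over $\F_p$ \cite{cm}.

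\noindent (B) The divisor bound: for each fixed $\eta>0$, a non-zero polynomial of degree $m$ over $\F_p$ has $O(p^{\eta m})$ monic divisors.

\head{Counting the solutions of the quadratic equation}. If the support of $s$ lies entirely to the left of the support of $t$, and both are non-empty, then
\begin{equation}
B(s,t)=f(s)\,g(t)\ne0 .\label{sep}
\end{equation}
This holds over $\overline{\F}_p$ as well.

\head{Proposition 4}: The equation $B(s,t)=0$ has at most $2^{n+2}p^{n+1}$ solutions.

\noindent Proof: $B$ changes sign under $z\to z^{-1}$, has degree at most $L+\nu$, and all its exponents have the parity of $L+\nu$. Its vanishing thus amounts to at most $n+2$ bilinear equations. By (A), it is enough to show that each component of the solution set has dimension at most $n+1$.

This is clear for a component contained in $\{s=0\}$ or $\{t=0\}$. Any other component is invariant under separate rescalings of $s$ and $t$. It defines an irreducible variety $Z\subset\mathbb P^{n-1}\times\mathbb P^{n-1}$, whose dimension is smaller by two. Suppose that $\dim Z\ge n$, and let $m$ be the dimension of its projection on the first factor. The projection contains a point $s$ whose last $m$ coordinates vanish. The fibre over $s$ has dimension at least $n-m$, so it contains a point $t$ whose first $n-m$ coordinates vanish. This contradicts eq.~(\ref{sep}). $\bullet$

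\medskip
Let $r(s)$ be the rank of the $\F_p$-linear map $t\mapsto B(s,t)$.

\head{Proposition 5}: i) A vector $s$ has at most $2r(s)+3$ non-zero entries.

ii) If $s\ne0$, then $n<(2r(s)+3)^2$.

iii) For $r\le n/4$, there are $O((4p)^r)$ vectors $s$ with $r(s)=r$.

\noindent Proof: i) Put $r=r(s)$ and write $B(s,t)=\sum_k t_kB_k$, where
\[
B_k=f_k\,g(s)+\sum_{\alpha<k}s_\alpha\,(f_\alpha g_k-f_kg_\alpha).
\]
The $B_k$ span a space $V$ of dimension $r$. The third-order difference operator below annihilates $1$, $z^{2k}$ and $z^{-2k}$, and hence $f_k$ and $g_k$. Only the terms $\alpha=k$ and $\alpha=k+1$ survive it. For $2\le k\le n-2$ we get
\begin{equation}
B_{k+2}-(1+c_2)(B_{k+1}-B_k)-B_{k-1}=s_{k+1}W_{k+1}-s_kW_{k-1},\label{diff}
\end{equation}
where
\[
W_k=f_kg_{k+1}-f_{k+1}g_k=-c_{L+\nu}[2]-c_\nu(g_{k+1}-g_k).
\]
The polynomials $W_1,\dots,W_{n-1}$ are independent. Indeed, in a linear relation the highest power of $z$ forces the coefficients to sum to zero, and the differences $g_{k+1}-g_k$ are independent. It follows that the expressions (\ref{diff}) with $s_{k+1}\ne0$ are independent. They lie in $V+c_2V$, so there are at most $2r$ of them. Only $s_1$, $s_2$ and $s_n$ have not been counted.

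ii) Let $s\ne0$ vanish on an interval $I$, and let $s_<$ and $s_>$ be its parts to the left and to the right of $I$. For $t$ supported in $I$,
\[
B(s,t)=f(s_<)\,g(t)+f(t)\,g(s_>).
\]
If $s_<$ or $s_>$ is zero, this is injective in $t$, and so $|I|\le r$. Otherwise the ratio $f(t)/g(t)$ is the same for all non-zero $t$ in the kernel that are supported in $I$. If $|I|\ge2r+2$, there are two such vectors supported in disjoint intervals. This is impossible, because
\[
\deg f(t)-\deg g(t)=2(\min{\rm supp}\,t+\max{\rm supp}\,t)+\nu-L .
\]
So every run of zeros has length at most $2r+1$. With i) this gives $n\le(2r+3)+(2r+4)(2r+1)<(2r+3)^2$.

iii) The difference of two vectors of rank $r$ has rank at most $2r$. By the first case of ii), it is zero if its first $2r+1$ entries, or its last $2r+1$ entries, vanish. So a vector of rank $r$ is determined by either of these two blocks. The blocks overlap in at most two places. By i), one of them has at most $r+2$ non-zero entries. There are thus at most $2\cdot2^{2r+1}p^{r+2}$ such vectors. $\bullet$

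\head{Counting the pairs for which the cubic equation has small rank}. We call $\{1,\dots,j\}$ and $\{n-j+1,\dots,n\}$ the first and the last \emph{window} of length $j$. They correspond to the ends and to the centre of the chain. Let $j(s,t)$ be the least $j$ for which there are non-zero vectors $u$ and $v$, supported in the first and in the last window respectively, with
\begin{equation}
\sum_k u_kT_k(s,t)=0,\qquad \sum_k v_kT_k(s,t)=0,\qquad \bar v=0 .\label{uv}
\end{equation}
If there is no such $j$, put $j(s,t)=n+1$. Since $u$ or $v$ fails to exist at length $j(s,t)-1$,
\begin{equation}
\dim{\rm span}\,\{T_k:\ k\mbox{ in a window of length }j(s,t)-1\}\ \ge\ j(s,t)-2 .\label{rank}
\end{equation}

\head{Proposition 6}: For each $j\le n/2$ there is a set $S_j\subset\F_p^n$ with the following properties.

i) $|S_j|\le p^{3j}$ and $|S_j|=O(p^{2j+0.001n})$.

ii) There are $O(p^{6j+0.001n})$ pairs with $B(s,t)=0$, $j(s,t)=j$ and $s,t\notin S_j$.

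\noindent Proof: Take a pair with $B(s,t)=0$ and $j(s,t)=j$, and choose $u,v$ as in eq.~(\ref{uv}). By its \emph{data} we mean $u$, $v$, the entries of $s$ and $t$ in both windows, and the sums $\bar s$, $\bar t$. The data take at most $p^{6j+2}$ values. We write $\approx$ for equality up to a Laurent polynomial determined by the data, and we put
\[
\langle\phi,\psi\rangle=\sum_{\alpha\le\beta}w_{\alpha\beta}\,\phi_\alpha\psi_\beta .
\]
Since $\langle g,g\rangle=g(s)g(t)$ and $\langle f,g\rangle=B=0$, eq.~(\ref{id2}) gives
\begin{equation}
2\,g(s)\,g(t)=Dc_\nu\langle1,g\rangle-c_{L+\nu}\langle\ell,g\rangle .\label{gg}
\end{equation}
We use $u$ and $v$ to express the two brackets linearly in $g(s)$ and $g(t)$.

\emph{The first window.} Insert eq.~(\ref{T}) in $\sum u_kT_k=0$. The second sum of (\ref{T}) involves only data. Write the first sum as the sum over all $\alpha\le\beta$, minus the terms with $\alpha\le k$. The complete sum contributes
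\[
f(u)\langle\ell,g\rangle-\ell(u)B=f(u)\langle\ell,g\rangle .
\]
Among the subtracted terms, those with $\beta\le j$ involve only data, and those with $\beta>j$ factorize. Hence
\begin{equation}
f(u)\langle\ell,g\rangle\approx A(s)g(t)+A(t)g(s),\qquad
A(s)=\sum_{\alpha\le k}u_ks_\alpha(f_k\ell_\alpha-f_\alpha\ell_k).\label{left}
\end{equation}
Note that $A(s)$ depends on $s$ only through the first window.

\emph{The last window.} In $\sum v_kT_k=0$ it is the first sum of (\ref{T}) that involves only data. Write the second as the sum over all $\alpha\le\beta$, minus the terms with $\beta\ge k$. As $\bar v=0$, the complete sum contributes $c_\nu h(v)\langle f,1\rangle$. Among the subtracted terms, those with $\alpha$ in the last window involve only data, and the others factorize. After cancelling $c_\nu\neq0$,
\begin{equation}
h(v)\langle f,1\rangle\approx\Lambda(s)f(t)+\Lambda(t)f(s),\qquad
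\Lambda(s)=\sum_{k\le\beta}v_ks_\beta(h_k-h_\beta).\label{right}
\end{equation}

We claim that eq.~(\ref{right}) remains true with $g$ in place of $f$. Let $y_\alpha=\sum_{\beta\ge\alpha}w_{\alpha\beta}$, so that $\langle\phi,1\rangle=\phi(y)$. The data determine $\bar y=\bar s\,\bar t$ and $y_1,\dots,y_j$. For a sequence $\phi$ put
\[
\Omega[\phi]=h(v)\,\phi(y)-\Lambda(s)\,\phi(t)-\Lambda(t)\,\phi(s).
\]
Then $\Omega[f]\approx0$ and $\Omega[1]\approx0$. Let $*$ denote the substitution $z\to z^{-1}$, and let $\zeta_\alpha=z^{2\alpha+\nu}$. The polynomials $h(v)$, $\Lambda(s)$, $\Lambda(t)$ are determined by the data, are invariant under $*$, and have degree at most $2j$. From $f=\zeta+\zeta^*-c_\nu$ we get
\[
\Omega[\zeta]+\Omega[\zeta]^*\approx0 .
\]
The coefficients of the non-positive powers of $z$ in $\Omega[\zeta]$ involve $y_\alpha,s_\alpha,t_\alpha$ only for $\alpha\le j$, so the data determine them. The last display then determines the other coefficients. Therefore $\Omega[\zeta]\approx0$, and
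\[
\Omega[g]=z^{L+\nu}\Omega[\zeta]^*-z^{-L-\nu}\Omega[\zeta]\approx0 ,
\]
which is the claim. Finally $\langle1,g\rangle+\langle g,1\rangle=\bar s\,g(t)+\bar t\,g(s)$. With $\Lambda'(s)=\bar s\,h(v)-\Lambda(s)$ we obtain
\begin{equation}
h(v)\langle1,g\rangle\approx\Lambda'(s)g(t)+\Lambda'(t)g(s).\label{right2}
\end{equation}

\emph{The factorization.} Put
\[
U=2f(u)h(v)\ne0,\qquad R(s)=c_{L+\nu}h(v)A(s)-Dc_\nu f(u)\Lambda'(s),
\]
and $X(s)=Ug(s)+R(s)$. The data determine $U$, $R(s)$ and $R(t)$. Multiply eq.~(\ref{gg}) by $f(u)h(v)$ and use eqs.~(\ref{left}), (\ref{right2}). This gives $Ug(s)g(t)+R(s)g(t)+R(t)g(s)\approx0$, and therefore
\begin{equation}
X(s)\,X(t)\approx0 .
\end{equation}
In other words, the product $X(s)X(t)$ is determined by the data.

Let $S_j$ be the set of all $s$ such that $X(s)=0$ for some non-zero $u$ and $v$ supported in the first and last windows. If $s,t\notin S_j$, the product is non-zero. All exponents in $X(s)$ and $X(t)$ are $O(n)$. By (B), for given data there are $O(p^{0.001n})$ choices of the two factors. The factors and the data determine $g(s)$ and $g(t)$, hence $s$ and $t$. This proves ii).

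\emph{The size of $S_j$.} Suppose that $X(s)=0$, and let $Q$ be the greatest common divisor of $h(v)$ and $Df(u)$. From the definition of $X$,
\[
Df(u)\quad\mbox{divides}\quad Q\,\big(2f(u)g(s)+c_{L+\nu}A(s)\big).
\]
Take two such vectors with the same $u$, the same $Q$ and the same first $j$ entries. Their difference $s'$ has $A(s')=0$, so $D$ divides $Q\,g(s')$. If $s'\ne0$, this product has width at most $4j+2(L-2j-2)<2L$, which is less than the width of $D$. Hence $s'=0$.

There are at most $p^{2j}$ choices of $u$ and of the first $j$ entries. Given $u$, there are at most $p^j$ choices of $Q$, since $v$ determines it. There are also $O(p^{0.001n})$ choices, since $Q$ divides $Df(u)$. This proves i). $\bullet$

\section{The probability of a cospectral mate}

\head{Proposition 7}: Let $p\ge37$. Let $a_1,\dots,a_{L-1}\in\F_p$ be independent, each taking no value with probability above $p^{-0.999}$, and let $e,d$ be the even and odd parts of $a$. Let $\kappa$ be any fixed function of $s$, $t$ and the central letter. With probability $1-O(e^{-\delta\sqrt n})$, eq.~(\ref{sys}) has no solution with $s\ne0$, $t\ne0$ and either $s+t=2d$ or $s=d$.

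\noindent Proof: Condition on the central letter. The couples $(e_k,d_k)$, $k\le n$, are independent, and the law of any $m$ of them is at most $p^{0.002m}$ times the uniform law.

Fix a pair $(s,t)$ with $B(s,t)=0$ and put $j=j(s,t)$. It allows at most two values of $d$. By eq.~(\ref{rank}), it confines $e$ to an affine subspace of codimension at least $j-2$. So it is a solution with probability
\begin{equation}
O(p^{-0.998n-j}).\label{one}
\end{equation}
We divide the pairs into three classes.

\emph{Pairs with $j>0.198n$.} By Proposition 4 and eq.~(\ref{one}), they contribute $O(2^np^{-0.196n})$. This is exponentially small, because $37^{0.196}>2$.

\emph{Pairs with $j\le0.198n$ and $s,t\notin S_j$.} By Proposition 6, each $j$ contributes $O(p^{5j-0.997n})=O(p^{-0.007n})$.

\emph{Pairs with $j\le0.198n$ and $s$ or $t$ in $S_j$.} The event $d\in S_j$ has probability $O(p^{2j+0.001n-0.998n})$, and we discard it. Now fix $j$ and a non-zero vector $\sigma\in S_j$, of rank $r=r(\sigma)$. The pairs still to be considered are
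\[
(\sigma,\,2d-\sigma),\qquad(2d-\sigma,\,\sigma),\qquad(d,\,\sigma).
\]
For each of them, $B=0$ is an affine system of rank $r$ in $d$. Choose $r$ indices on which its linear part is injective. Condition on all couples $(e_k,d_k)$ with $k$ outside these indices and outside the two windows of length $j$. At most $r+2j$ couples remain.

If the remaining couples were uniform, $B=0$ would have probability at most $p^{-r}$. Given a value of $d$ for which $j(s,t)=j$, the equation for $e$ would have probability at most $p^{2-j}$, by eq.~(\ref{rank}). The true probability is therefore
\[
O(p^{-0.998r-0.996j}).
\]
We sum this over the vectors $\sigma\in S_j$ of a given rank $r$.

If $r>n/4$, the bound $|S_j|=O(p^{2j+0.001n})$ gives a total of $O(p^{-0.04n})$.

If $r\le n/4$, the number of vectors is at most $p^{3j}$, and it is also $O((4p)^r)$ by Proposition 5. It is thus $O(p^{0.9j}(4p)^{0.7r})$, and the total is
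\[
O\big((4^{0.7}p^{-0.298})^r\big)=O(0.91^{\,r}).
\]
Here $r>(\sqrt n-3)/2$, again by Proposition 5. Summing over the $O(n^2)$ values of $j$ and $r$ completes the proof. $\bullet$

\head{Proof of Theorem 1}. The residues of the $a_j$ modulo $p$ are uniform. Discard the exceptional event of Proposition 7, with the function $\kappa$ of Proposition 3. Discard also the event $d=0$, whose probability is $p^{-n}$.

Let $a'$ give a cospectral matrix. By Proposition 3 we have $s=0$ or $t=0$. After replacing $a'$ by its mirror image if necessary, $a'\equiv a$ modulo $p$. For $q=p$ this proves uniqueness.

For a higher power of $p$, suppose that $a'\ne a$. Then $a'=a+m\tau$, where $m$ is a power of $p$ with $p\le m<q$, and $\tau\not\equiv0$ modulo $p$. Both $\varphi(q)$ and $2m$ are at least $m+3$. Under the map (\ref{hom}) we therefore have
\[
x'_j\equiv x_j(1+\tau_j\varepsilon^m)\pmod{\varepsilon^{m+3}} .
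\]
Equality of the characteristic polynomials gives $\sum_j\tau_jx_j\,\partial P/\partial x_j\equiv0$ modulo $\varepsilon^3$. Dividing by $P$, this reads
\[
\Phi_1(\tau)+\varepsilon\,\Phi_2(a,\tau)+\tfrac12\varepsilon^2\,\Phi_3(a,a,\tau)\equiv0\pmod{\varepsilon^3}.
\]
So $\tau$ is odd modulo $p$, and $\Phi_2(d,\tau)=\Phi_3(e,d,\tau)=0$. By Proposition 2, the pair $(s,t)=(d,\tau)$ solves eq.~(\ref{sys}) with the same $\kappa$. This has been excluded, so $a'=a$.

The matrices equal to their own mirror image form a fraction $q^{-n}$ of the ensemble. All other matrices that are determined by their spectrum fall into cospectral classes of exactly two. This gives eq.~(\ref{count}). $\bullet$

\head{Proof of Theorem 2}. Since $K\le p$, the letters are determined by their residues, and each residue has probability at most $1/K\le p^{-0.999}$. Case i) follows at once from Propositions 3 and 7.

For case ii), let $\mathcal O$ be the ring of quotients of integer polynomials in $z$ whose denominator is non-zero modulo $p$. Both $6$ and $\Delta$ are units of $\mathcal O$. Take the logarithm of $P(\lambda a)/P(0)$ to third order. For cospectral $a,a'$ it shows that the two values of
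\[
\lambda\Phi_1(a)+\tfrac12\lambda^2\Phi_2(a,a)+\tfrac16\lambda^3\Phi_3(a,a,a)
\]
are congruent modulo $\lambda^4\mathcal O$. The first order gives $a_j+a_{L-j}\equiv a'_j+a'_{L-j}$ modulo $p$. Since $p>2K$, these integers are equal, so $a$ and $a'$ have exactly the same even part. What remains of the congruence is
\[
\Phi_2(s,t)+\lambda\,\Phi_3(e,s,t)\in\lambda^2\mathcal O .
\]
Hence $\Phi_2(s,t)\in\lambda\mathcal O$. Modulo $p$ we get $B(s,t)\equiv0$ and $\Phi_3(e,s,t)\equiv-\Phi_2(s,t)/\lambda$.

The entries of $2d$ and $2d'$ are integers of modulus less than $p/2$, so they are determined by their residues. The right side of the last congruence is thus a function of the residues of $s$ and $t$. We have obtained eq.~(\ref{sys}) with another function $\kappa$, and Proposition 7 applies. $\bullet$

\medskip
We end with the values of $q$ that are left out. The bound $p\ge37$ comes from the need for $p^{1/5}>2$: the factor $2^n$ of Proposition 4 has to be overcome by a rank of about $n/5$. For the sign model, and for $q=3$, the exponential in eq.~(\ref{hom}) is not available and the equations take a different form. If $q$ is not a prime power, $1-\omega$ is a unit and there is no expansion around the ordered chain. We expect Theorem 1 to hold for every $q\ge2$, but the argument given here does not prove it.

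\end{document}
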